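# Optimal Search Segmentation Mechanisms under Nested Logit Demand of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online platform chooses which single-product sellers to display, and the displayed sellers then compete in prices for a representative buyer. Zheng and Srikant showed that under multinomial logit demand, equilibrium revenue is maximized by displaying the products above a quality threshold. They asked whether this extends to the nested logit model. We prove that it does, for nesting trees of any depth, with nest parameters in $(0,1]$ that do not increase down the tree and with the outside option at the root. Every revenue-maximizing display uses one quality threshold in each group of sibling products. This follows from a stronger theorem: a platform that may lower each seller's perceived quality by any amount will either leave the seller untouched or hide it completely. The threshold structure survives limits on the number of products displayed in each nest. For two-level trees it gives a $(1-\varepsilon)$-approximation in a number of steps polynomial in the number of products, $1/\varepsilon$ and the largest quality. The corresponding statement for social welfare is false, already with four sellers.

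## 1 Introduction

Marketplaces for lodging, retail goods and freelance work usually leave pricing to their sellers. They still influence prices, because they decide which sellers appear in response to a search. A longer list gives the buyer more choice, but it also sharpens competition. A platform that earns a fixed fraction of sales has to weigh these two effects.

Zheng and Srikant [17] studied this decision, called *search segmentation*, when the buyer follows the multinomial logit (MNL) model and the displayed sellers play a Bertrand game. Their main theorem says that revenue is maximized by a *quality-order mechanism*, which displays the $k^*$ best products for some $k^*$. They also showed that social welfare is maximized by displaying everything.

In the MNL model, a product draws demand from its rivals in proportion to their market shares. In practice, a hotel competes mostly with hotels of the same class in the same district. The nested logit model describes such markets by arranging the products in a tree. Extending quality-order mechanisms to this model is posed as an open direction in [17].

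We settle this question for trees of any depth, in the standard model specified in Section 2. Call two sellers *siblings* if they have the same parent in the tree. We show that *a revenue-maximizing platform never displays a seller while hiding a strictly better sibling.* No assumption is made on qualities, market shares or the number of sellers.

The argument in [17] varies one quality continuously and shows that revenue is quasi-convex along the resulting path. It relies on the MNL equilibrium being determined by one scalar equation. We keep the idea of examining the second derivative at a critical point, but we do not need quasi-convexity. Instead, we let the platform lower all qualities at once. The first-order conditions of this relaxed problem prevent any seller from dominating its nests. We then show that each seller's revenue is convex in the vector of market shares, and that the convexity contributed by a partially demoted seller outweighs all negative terms contributed by its rivals. Hence the relaxed problem has no fractional optimum.

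The closest follow-up to [17] that we know, by Etesami [4], adds inventories and multiple buyers but keeps MNL demand. Threshold results for nested logit demand, such as [2], take prices as given. Section 6 discusses this literature further.

Our contributions are as follows.

- We prove that optimal demotion is all-or-nothing under nested logit demand of any depth (Theorem 3).
- We deduce that every revenue-maximizing display is quality-ordered among siblings (Theorem 4). With $n$ sellers in $m$ sibling groups, at most $(1+n/m)^m$ sets need to be compared. The Bertrand revenue theorem of [17] is the case in which the root is the only nest.
- We extend this structure to display constraints (Theorem 5), and give an approximation scheme for unconstrained two-level markets with any number of nests (Theorem 6).
- We show that the welfare theorem of [17] does not extend. In a nested market with four sellers, no quality-ordered set maximizes welfare (Theorem 2).

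## 2 Preliminaries

There is one representative buyer and a set $\mathbb S=\{1,\dots,n\}$ of sellers. Seller $i$ has one product of quality $\theta_i\in\mathbb R$, has no production cost, and charges $p_i\ge0$. The product's net utility is $v_i=\theta_i-p_i$. The outside option, labelled $0$, has $v_0=0$.

The sellers and the outside option are the leaves of a tree with root $\top$, and the outside option is a child of the root. Internal nodes, including the root, are called *nests*. Each nest $c$ has a parameter $\lambda_c$. Writing $\hat c$ for the parent of $c$, we assume
$$\lambda_\top=1,\qquad 0<\lambda_c\le\lambda_{\hat c}.$$
This is the usual condition for consistency with random utility maximization [11]. For a seller $i$, we write $\lambda_i$ for the parameter of its parent, and $c\ni i$ if $c$ is an ancestor of $i$.

When the platform displays $S\subseteq\mathbb S$, the other sellers and all empty nests are deleted. Each remaining node $d$ has a value $v_d$ and a market share $q_d$, defined by $q_\top=1$ and
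$$v_c=\lambda_c\log\sum_{d:\,\hat d=c}e^{v_d/\lambda_c},\qquad \frac{q_d}{q_c}=e^{(v_d-v_c)/\lambda_c}\quad(\hat d=c).\tag{1}$$
Seller $i$ earns $r_i=p_iq_i$. Revenue is $\sum_{i\in S}r_i$. The buyer's expected utility is $v_\top=-\log q_0$, and social welfare is $v_\top+\sum_{i\in S}r_i$.

The second formula in (1), together with $v_0=0$, recovers all values from the shares, as in [1]. Thus $\boldsymbol v\mapsto\boldsymbol q$ is a diffeomorphism from $\mathbb R^S$ onto $\{\boldsymbol q>0:\sum_{i\in S}q_i<1\}$.

Put $\delta_\top=1$, and $\delta_c=1/\lambda_c-1/\lambda_{\hat c}\ge0$ for the other nests. Then $\sum_{c\ni i}\delta_c=1/\lambda_i$. Define
$$s_{ic}=\frac{q_i}{q_c},\qquad \kappa_{ik}=\sum_{c\ni i,k}\frac{\delta_c}{q_c}\ \ge1 .$$
From (1),
$$\log q_i=\frac{v_i}{\lambda_i}-\sum_{c\ni i}\delta_cv_c,\qquad dv_c=\sum_{k\in S:\,c\ni k}s_{kc}\,dv_k .\tag{2}$$
It follows that
$$\frac{\partial q_i}{\partial v_i}=\frac{q_i}{\pi_i},\qquad \frac{\partial q_i}{\partial v_k}=-q_iq_k\kappa_{ik}\quad(k\ne i),\tag{3}$$
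where the function $\pi_i(\boldsymbol v)$ is given by
$$\frac1{\pi_i}=\frac1{\lambda_i}-q_i\kappa_{ii}=\sum_{c\ni i}\delta_c(1-s_{ic})\ \ge 1-q_i .\tag{4}$$

A *sibling group* consists of all sellers with a given parent in the original tree. A set $S$ is *quality-ordered* if there are no siblings $i\in S$ and $j\notin S$ with $\theta_j>\theta_i$.

## 3 Bertrand Competition Game

The displayed sellers choose their prices simultaneously, each maximizing its own revenue. By (3), the first-order conditions are $p_i=\pi_i(\boldsymbol v)$. Equivalently,
$$\boldsymbol\theta=\Theta(\boldsymbol v):=\boldsymbol v+\boldsymbol\pi(\boldsymbol v).$$

**Theorem 1.** *For every nonempty $S$, the map $\Theta$ is a smooth diffeomorphism of $\mathbb R^S$, and the inverse of its Jacobian has positive entries. The Bertrand game has exactly one pure Nash equilibrium, given by $\boldsymbol v=\Theta^{-1}(\boldsymbol\theta)$.*

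This is a dominant-diagonal argument of a familiar kind [5, 12], and we claim no novelty for it. The proof is in Appendix A.

We write $re(S)$ and $sw(S)$ for equilibrium revenue and welfare. We also write $R(\boldsymbol\theta)$ for equilibrium revenue as a function of $\boldsymbol\theta\in[-\infty,\infty)^n$, where quality $-\infty$ means that the seller is hidden.

**Lemma 1.** *The function $R$ is continuous on $[-\infty,\infty)^n$.*

The proof is in Appendix B.

Finally, we measure the market power of seller $i$ by
$$x_i=\lambda_iq_i\kappa_{ii}=\sum_{c\ni i}\lambda_i\delta_c\,s_{ic},\qquad f_i=\frac{x_i}{1-x_i}.$$
The number $x_i$ is a weighted average of the seller's shares in its nests, and the root has positive weight. Hence $q_i\le x_i<1$. At equilibrium, (4) gives
$$p_i=\frac{\lambda_i}{1-x_i}=\lambda_i(1+f_i),\qquad f_i=r_i\kappa_{ii}.\tag{5}$$

## 4 Optimal Segmenting Mechanisms

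We now let the platform choose $S$. The two objectives behave differently once products are nested.

### 4.1 Social Welfare Maximization

Under MNL demand, displaying all sellers maximizes welfare [17]. With nests, the platform may prefer a weak competitor to a strong one, because the weak one holds the leader's price near the price charged outside the nest.

**Theorem 2.** *There is a market with four sellers and one nest below the root in which no quality-ordered set maximizes social welfare. In particular, displaying all sellers is not optimal.*

*Proof.* Put sellers $1,2,3$ in a nest $c$ with $\lambda_c=\epsilon$, and attach seller $4$ to the root. All limits are as $\epsilon\to0$. By (4),
$$\frac1{p_i}=\frac{1-s_{ic}}{\epsilon}+s_{ic}(1-q_c)\quad(i\le3),\qquad \frac1{p_4}=1-q_4 .$$
Using Theorem 1, choose $\theta_1,\theta_3,\theta_4$ so that the equilibrium of $\{1,3,4\}$ has
$$q_0=\epsilon,\qquad q_4=\tfrac13(1-\epsilon),\qquad q_c=\tfrac23(1-\epsilon),\qquad s_{3c}=\epsilon/3 .$$
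Set $\theta_2=\theta_1$. In this equilibrium $p_1,p_4\to3/2$ and $p_3\to0$. By (1),
$$\theta_4=\log\tfrac1{3\epsilon}+\tfrac32+o(1),\qquad\theta_1=\theta_4+\log2+o(1),\qquad\theta_3=\theta_1-\tfrac32+o(1).$$
Also $sw(\{1,3,4\})=\log(1/\epsilon)+3/2+o(1)=\theta_4+\log3+o(1)$.

Suppose that a fixed quality-ordered set $S$ does at least as well along a sequence $\epsilon\to0$, and consider its equilibrium. Let $H$ denote entropy. By (1), the value of a nest is the share-weighted average of its children's values, plus its parameter times the entropy of their conditional shares. Therefore
$$sw(S)=\sum_{i\in S}q_i\theta_i+H(q_0,q_4,q_c)+O(\epsilon)\le(1-q_0)\theta_4+q_c\log2+H(q_0,q_4,q_c)+o(1).$$
Since $\theta_4\to\infty$, we must have $q_0\to0$. The function $z\log2+H(1-z,z)$ attains its maximum $\log3$ only at $z=2/3$, so $q_c\to2/3$ and $q_4\to1/3$. Thus $p_4\to3/2$ and
$$v_c=v_4+\log(q_c/q_4)=\theta_1-\tfrac32+o(1).$$

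As $q_c>0$ and $S$ is quality-ordered, we may assume $1\in S$. If $2\in S$, symmetry gives $s_{1c}\le1/2$, so $p_1\le2\epsilon$ and $v_c\ge\theta_1-2\epsilon$. If $2\notin S$, then $3\notin S$, so $p_1=1/(1-q_c)\to3$ and $v_c=\theta_1-3+o(1)$. Both cases contradict the last display. Hence every sufficiently small $\epsilon$ gives the required market. ∎

### 4.2 Revenue Maximization

For revenue, we first give the platform more power. It may *demote* seller $i$ to any quality $\vartheta_i\in[-\infty,\theta_i]$. We show that this power is useless, in three steps.

- At an optimum, lowering a quality cannot help to first order. This bounds every seller's market power (Lemmas 2 and 3).
- Under these bounds, a zero first derivative of $R$ in one quality forces a positive second derivative (Lemmas 4–6).
- Hence no seller is partially demoted. Displaying a seller in place of a better sibling is a partial demotion, so it is never optimal (Theorems 3 and 4).

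In Lemmas 2–6 we fix a nonempty set $S$ and finite qualities on it, and evaluate all quantities at equilibrium. We assume that every nest other than the root has at least two children. This loses nothing, since replacing a one-child nest by its child does not change demand. Put
$$\mu_i=\frac{\partial R}{\partial\theta_i},\qquad t_i=1-\frac{\mu_i}{q_i}.$$
Thus $\mu_i\ge0$ is equivalent to $t_i\le1$.

**Lemma 2.** *For every $k\in S$ we have $t_k\ge0$, with equality if $|S|=1$, and*
$$t_k(1+f_k)\ \ge\sum_{i\in S\setminus\{k\}}\Big(r_i\kappa_{ik}+t_i\,(r_i\kappa_{ik})^2\Big).\tag{6}$$

The proof differentiates the equilibrium conditions and is given in Appendix C. Applying (6) to a seller and its nearest rivals gives the following bound.

**Lemma 3.** *Suppose $|S|\ge2$ and $\mu_k\ge0$ for all $k\in S$. Then $f_i\le1+t_i$ and $f_i^2\le2$ for every $i\in S$.*

*Proof.* Some other child of the parent of $i$ is a seller or a nest.

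Suppose it is a seller $k$. Then $\kappa_{ik}=\kappa_{ii}=\kappa_{kk}$. By (5), (6) and $t_k\le1$,
$$1+f_k\ge f_i+t_if_i^2,\qquad t_i(1+f_i)\ge f_k .$$
Hence $f_i-1\le t_i(1+f_i-f_i^2)$. There is nothing to prove if $f_i\le1$. If $f_i>1$, the last factor must lie in $(0,1)$. This gives $f_i-1\le t_i$. Since $t_i\le1$, it also gives $f_i-1\le1+f_i-f_i^2$, that is, $f_i^2\le2$.

Suppose it is a nest. A lowest nest in that subtree has two seller children $k,l$, say with $f_k\le f_l$. Since $\kappa_{ik}=\kappa_{ii}$ and $\kappa_{lk}=\kappa_{ll}$, inequality (6) gives $1+f_k\ge f_l+f_i$. So $f_i\le1$. ∎

We turn to second derivatives. Fix $j\in S$ and let $\dot{\boldsymbol q}=\partial\boldsymbol q/\partial\theta_j$. Each share vector determines $\boldsymbol v$, and hence the prices $\boldsymbol\pi(\boldsymbol v)$ and the qualities $\Theta(\boldsymbol v)$ for which it is the equilibrium. We may therefore differentiate every quantity along the *straight line* $\boldsymbol q+\epsilon\dot{\boldsymbol q}$. Primes denote these derivatives at $\epsilon=0$, and $u_d=v_d'$ for each node $d$.

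By construction, $\boldsymbol\theta'$ is the $j$th unit vector. Together with Theorem 1, this gives
$$u_i>0\quad(i\in S),\qquad p_i'=-u_i\quad(i\ne j).\tag{7}$$

**Lemma 4.** *Every $i\in S$ satisfies*
$$r_i''\ge\frac{2(r_i')^2}{1+r_i}\qquad\text{and}\qquad r_i''\ge\frac{2q_i(p_i')^2}{\lambda_if_i}.\tag{8}$$
*If $\mu_j=0$, then $\partial^2R/\partial\theta_j^2=r_j''-\sum_{i\ne j}E_i$, where*
$$E_i=(1-t_i)\,q_i\Big(\frac{u_i^2}{\lambda_i}-\sum_{c\ni i,\ c\ne\top}\delta_cu_c^2\Big)-t_ir_i''.\tag{9}$$

The inequalities hold because $r_i''$ is a sum of squares, and the identity comes from telescoping along the tree. Appendix D has the details.

The next lemma is the main estimate. It bounds each term $E_i$ using only that rival's change in revenue.

**Lemma 5.** *Suppose $|S|\ge2$ and $\mu_k\ge0$ for all $k\in S$. Then every $i\in S\setminus\{j\}$ satisfies*
$$r_i'<0\qquad\text{and}\qquad E_i<\frac{2(r_i')^2}{1+r_j}.$$

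The proof, in Appendix E, encodes the path from the root to $i$ as a step function on $[0,1]$. This reduces the claim to an inequality in two variables, whatever the depth of the tree.

**Lemma 6.** *If $\mu_k\ge0$ for all $k\in S$ and $\mu_j=0$, then $\partial^2R/\partial\theta_j^2>0$.*

*Proof.* Since $t_j=1$, Lemma 2 gives $|S|\ge2$. We have $0=\mu_j=\sum_ir_i'$, so $r_j'=\sum_{i\ne j}|r_i'|$ by Lemma 5. Lemmas 4 and 5 now give
$$\frac{\partial^2R}{\partial\theta_j^2}>\frac2{1+r_j}\bigg[\Big(\sum_{i\ne j}|r_i'|\Big)^2-\sum_{i\ne j}(r_i')^2\bigg]\ge0 .\qquad∎$$

**Theorem 3.** *In the model of Section 2, the function $R$ attains its maximum on the box $\prod_i[-\infty,\theta_i]$. Every maximizer $\boldsymbol\vartheta$ has $\vartheta_i\in\{-\infty,\theta_i\}$ for all $i$. In particular, $\max_S re(S)$ is nondecreasing in every quality.*

*Proof.* The box is compact, so a maximizer $\boldsymbol\vartheta$ exists by Lemma 1. Let $S$ be the set of its finite coordinates. Each of them can be lowered, so $\mu_k\ge0$ at $\boldsymbol\vartheta$ for all $k\in S$. If $-\infty<\vartheta_j<\theta_j$, then also $\mu_j=0$ and $\partial^2R/\partial\theta_j^2\le0$, contradicting Lemma 6.

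Thus the maximum over the box equals $\max_S re(S)$. The last claim follows because the box grows with $\boldsymbol\theta$. ∎

We can now prove the main result.

**Theorem 4.** *In the model of Section 2, with a tree of any depth, every revenue-maximizing set is quality-ordered. If the sibling groups have sizes $n_1,\dots,n_m$, an optimal mechanism displays the best $k_g^*$ products of each group $g$, for some $0\le k_g^*\le n_g$. It can be found by comparing the equilibria of at most $\prod_g(n_g+1)\le(1+n/m)^m$ sets.*

*Proof.* Suppose $i\in S$ and $j\notin S$ are siblings with $\theta_j>\theta_i$. Let $S'=(S\setminus\{i\})\cup\{j\}$. Displaying $S'$ with seller $j$ demoted to quality $\theta_i$ produces the same game as displaying $S$.

Apply Theorem 3 to the market whose sellers are $S'$. The partial demotion just described is not a maximizer, and the maximum is attained by displaying some $T\subseteq S'$ at full quality. Hence $re(T)>re(S)$, and $S$ is not optimal.

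Siblings of equal quality are interchangeable, so it suffices to consider prefixes of one fixed quality ranking in each group. The final bound is the AM–GM inequality. ∎

Separate thresholds are necessary. Put sellers $1,2$, both of quality $\theta$, in a nest with parameter $1/20$, and attach seller $3$, of quality $\theta-1$, to the root. By (1), $q_i\le e^{\theta_i-p_i}$, so always $r_i\le e^{\theta_i-1}$. If both $1$ and $2$ are displayed, (4) gives $p_1=p_2\le1/10$, so $r_1+r_2\le e^\theta/5$. On the other hand,
$$re(\{1,3\})=(1+o(1))(e^{\theta-1}+e^{\theta-2})\qquad\text{as }\theta\to-\infty .$$
For low $\theta$, the set $\{1,3\}$ therefore beats $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$.

## 5 Extensions to Display Constraints and Many Nests

### 5.1 Display Constraints

A results page has limited room, and the platform may also limit the number of products of one kind. Call a nonempty family $\mathcal F$ of display sets *admissible* if it is closed under two operations: removing a seller, and replacing a seller by a hidden sibling of at least the same quality. Upper bounds on the number of displayed sellers below each nest, including the root, define such a family.

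**Theorem 5.** *If $\mathcal F$ is admissible, every maximizer of $re$ over $\mathcal F$ is quality-ordered.*

*Proof.* In the proof of Theorem 4, $S\in\mathcal F$ implies $S'\in\mathcal F$, and hence $T\in\mathcal F$. ∎

### 5.2 Many Nests

The enumeration in Theorem 4 is polynomial when $m$ is fixed. For large $m$ we consider *two-level* trees, in which every nest other than the root is a child of the root. Sellers attached to the root can be placed in a nest with parameter $1$ without changing demand. The nests then interact only through $\ell=\log q_0$.

**Lemma 7.** *In a two-level tree, fix a nest and a nonempty displayed set in it. Its sellers' first-order conditions determine the nest's share $Q(\ell)\in(0,1)$ and revenue $\rho(\ell)$, for $\ell$ in an interval that is unbounded below. Both functions are strictly increasing, and $d\log\rho/d\ell\le3$.*

The proof is in Appendix F. It shows that $Q$ and $\rho$ are obtained by solving monotone scalar equations. Below we work with real arithmetic and count one evaluation of these functions as one step.

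**Theorem 6.** *For a two-level tree without display constraints and any $\varepsilon\in(0,1)$, a set earning at least $1-\varepsilon$ times the optimal revenue can be found in a number of steps polynomial in $n$, $1/\varepsilon$ and $\max(0,\max_i\theta_i)$.*

*Proof.* Let $Q_{gk}$ and $\rho_{gk}$ be the functions of Lemma 7 for the best $k$ products of nest $g$, with $Q_{g0}=\rho_{g0}=0$. For a choice $(k_g)$, the equilibrium value $\ell^*$ satisfies
$$e^{\ell^*}+\sum_gQ_{gk_g}(\ell^*)=1 .$$
The left side is strictly increasing in $\ell^*$. By (1), $-\ell^*=v_\top\le\Lambda:=\log(1+\sum_ie^{\theta_i})$.

For each multiple $\ell$ of $\varepsilon/6$ in $[-\Lambda-1,0]$, consider the problem
$$\max_{(k_g)}\ \sum_g\rho_{gk_g}(\ell)\quad\text{subject to}\quad\sum_gQ_{gk_g}(\ell)\le1-e^\ell,$$
omitting options that are undefined at $\ell$. This is a multiple-choice knapsack problem with $O(n)$ options. It can be solved within a factor $1-\varepsilon/2$ in time polynomial in $n$ and $1/\varepsilon$ [7]. Return the choice with the largest objective value over the grid.

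A feasible choice has $\ell^*\ge\ell$, so its true revenue is at least its objective value. By Theorem 4, some choice $(k_g)$ is optimal among all display sets. That choice is feasible at the largest grid point not exceeding its $\ell^*$. By Lemma 7, its objective value there is at least $e^{-\varepsilon/2}$ times its revenue. Finally, $(1-\varepsilon/2)e^{-\varepsilon/2}\ge1-\varepsilon$. ∎

## 6 Related Work

The model and the question come from Zheng and Srikant [17]. Their Bertrand revenue argument is written out for optimal sets of size at most three, with some inequalities verified from plots. Our proof does not use their lemmas and treats all sizes together. They also study Cournot competition, which we do not. Etesami [4] keeps MNL demand and gives a constant-competitive online algorithm for identical buyers and limited inventories, together with results on segmenting markets with heterogeneous buyers. Recent papers study other ways for a platform to shape price competition, including price-dependent exposure [16] and score-based recommendation in search markets [10].

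With fixed prices, Talluri and van Ryzin [15] showed that a revenue-ordered assortment is optimal under MNL demand. Davis, Gallego and Topaloglu [2] proved the nest-by-nest analogue for the standard two-level model. Li, Rusmevichientong and Topaloglu [8] treated assortment and price optimization by a single firm in trees of any depth. Kök and Xu [6] studied brands that choose their own assortments and prices under nested logit demand. In our setting, the party that chooses the assortment does not set prices, and each change to the assortment moves every equilibrium price.

Working in market shares is a standard device in multiproduct pricing, where it makes revenue concave at fixed qualities [3, 9, 14]. We borrow this change of variables but let the qualities vary, so that equilibrium revenue becomes convex. The description of a nest by one scalar in Lemma 7 follows the aggregative approach of Nocke and Schutz [13] and the equilibrium formula of [17].

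## 7 Conclusion and Future Work

Under Bertrand competition among single-product sellers, quality thresholds remain optimal for revenue in the standard nested logit model of any depth, with one threshold per sibling group. The reason is that partial demotion of a seller is never optimal. For social welfare, both full display and quality order can fail.

We do not know whether the optimal thresholds can be computed exactly in polynomial time when the number of nests is unbounded. Our approximation scheme covers only two-level trees. Mixed logit demand and general buyer–seller networks, which are also raised in [17], are not addressed here.

## A Proof for Theorem 1

For a nest $c$, let $K_c$ be the sum of $\delta_b/q_b$ over its strict ancestors $b$. Put
$$g_c=K_c+\frac1{\lambda_cq_c},\qquad\Gamma_{ik}=\sum_{c\ni i,k}\frac{\delta_cg_c}{q_c}>0 .$$
By (1), for $c\ni i$,
$$\log s_{ic}=\frac{v_i}{\lambda_i}-\frac{v_c}{\lambda_c}-\sum_{b\ni i,\ b\text{ strictly below }c}\delta_bv_b .$$
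By (4), $d\pi_i=\pi_i^2q_i\sum_{c\ni i}(\delta_c/q_c)\,d\log s_{ic}$. Collecting terms and then using (2) gives
$$d\pi_i=\pi_i^2q_i\Big(\frac{\kappa_{ii}}{\lambda_i}dv_i-\sum_{c\ni i}\delta_cg_c\,dv_c\Big)=\pi_i^2q_i\Big(\frac{\kappa_{ii}}{\lambda_i}dv_i-\sum_{k\in S}\Gamma_{ik}q_k\,dv_k\Big).\tag{10}$$
In particular, $\partial\pi_i/\partial v_k<0$ for $k\ne i$.

The coefficients in each $\log s_{ic}$ sum to zero, so $\sum_{c\ni i}\delta_cg_c=\kappa_{ii}/\lambda_i$. If $dv_k=1$ for all sellers, then $dv_\top=1-q_0$ and $dv_c=1$ for the other nests. Since $\delta_\top g_\top=1$, the $i$th row of the Jacobian of $\boldsymbol\pi$ sums to $\pi_i^2q_iq_0>0$.

Thus the Jacobian $D\Theta$ has negative off-diagonal entries and row sums greater than one. Factoring out its diagonal and expanding in a Neumann series shows that it has an inverse with positive entries. From $D\Theta\,\mathbf 1\ge\mathbf 1$ we get $\|(D\Theta)^{-1}\|_\infty\le1$.

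Hadamard's global inverse theorem states that a smooth map from $\mathbb R^N$ to itself, whose Jacobian is everywhere invertible with uniformly bounded inverse, is a diffeomorphism. It therefore applies to $\Theta$.

The signs above also give $\partial\pi_i/\partial v_i>0$. Hence $\partial\log r_i/\partial p_i=1/p_i-1/\pi_i$ is strictly decreasing in $p_i>0$. A zero price earns nothing and is never a best response. So the pure equilibria are exactly the solutions of $\boldsymbol p=\boldsymbol\pi(\boldsymbol v)$. ∎

## B Proof for Lemma 1

Since $\lambda_c\le1$, formula (1) gives $e^{v_\top}\le1+\sum_ke^{\theta_k}$ and $q_i\le e^{\theta_i}$. By (4), equilibrium prices satisfy
$$p_i\le1/q_0\le1+\sum_ke^{\theta_k}.$$
Along a convergent sequence of quality vectors, prices are therefore bounded, and sellers whose quality tends to $-\infty$ earn vanishing revenue. Let $S$ be the set of the other sellers, and pass to a subsequence along which their prices converge.

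By (1), each $e^{v_c}$ is continuous in the nonnegative weights $e^{v_k}$, and a zero weight has the same effect as deleting a seller. Hence $q_i$, $s_{ic}$ and $\pi_i$ are continuous in these weights wherever $e^{v_i}>0$. The limiting prices thus satisfy the first-order conditions for $S$. By Theorem 1 they form its unique equilibrium. Every subsequential limit of the revenue is therefore the revenue at the limiting qualities. ∎

## C Proof for Lemma 2

Differentiate $R(\Theta(\boldsymbol v))=\sum_i\pi_iq_i$ with respect to $v_k$. By (3),
$$\mu_k+\sum_i\mu_i\frac{\partial\pi_i}{\partial v_k}=\sum_iq_i\frac{\partial\pi_i}{\partial v_k}+q_k-q_k\sum_{i\ne k}r_i\kappa_{ik}.$$
Since $q_i-\mu_i=t_iq_i$, this reads
$$t_kq_k+\sum_it_iq_i\frac{\partial\pi_i}{\partial v_k}=q_k\sum_{i\ne k}r_i\kappa_{ik}.$$
This is a linear system for the vector $(t_iq_i)$, whose matrix is the transpose of $D\Theta$. By Theorem 1, all $t_i\ge0$. If $|S|=1$, the right side vanishes, so $t_k=0$.

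Substitute (10), divide by $q_k$ and use (5). We obtain
$$t_k(1+f_k+f_k^2)=\sum_{i\ne k}r_i\kappa_{ik}+\sum_{i\in S}t_ir_i^2\Gamma_{ik}.\tag{11}$$

Every ancestor of $c$ has share at least $q_c$, and the $\delta$'s of $c$ and its ancestors sum to $1/\lambda_c$. So $K_c+\delta_c/q_c\le1/(\lambda_cq_c)$, and hence
$$\frac{\delta_cg_c}{q_c}\ge\Big(K_c+\frac{\delta_c}{q_c}\Big)^2-K_c^2 .$$
Summing over $c\ni i,k$ telescopes to $\Gamma_{ik}\ge\kappa_{ik}^2$. Insert this in (11). The term with $i=k$ is then $t_kf_k^2$, and subtracting it from both sides gives (6). ∎

## D Proof for Lemma 4

Every share $q_d$ is affine along the line. Write $\eta_d=q_d'/q_d$, and note that $\eta_\top=0$.

**The inequalities.** By (4), $r_i=q_i^2/G$ and $p_i=q_i/G$, where
$$G=\frac{q_i}{\lambda_i}-\sum_{c\ni i}\delta_c\frac{q_i^2}{q_c}.$$
For positive functions $a,b$ with $a$ affine,
$$\Big(\frac{a^2}b\Big)''=\frac{a^2}b\Big[2\Big(\frac{a'}a-\frac{b'}b\Big)^2-\frac{b''}b\Big].$$
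Apply this to each $q_i^2/q_c$, and then to $q_i^2/G$. This gives
$$r_i''=2r_i\Big(\frac{p_i'}{p_i}\Big)^2+2r_i^2\sum_{c\ni i}\frac{\delta_c}{q_c}(\eta_i-\eta_c)^2 .\tag{12}$$
By the Cauchy–Schwarz inequality, keeping only the root term of the sum,
$$(r_i')^2=\Big(r_i\frac{p_i'}{p_i}+r_i\eta_i\Big)^2\le(r_i+1)\Big(r_i\Big(\frac{p_i'}{p_i}\Big)^2+r_i^2\eta_i^2\Big)\le\frac{1+r_i}2\,r_i''.$$
This is the first inequality in (8).

Differentiating (4) gives $p_i'/p_i=r_i\sum_{c\ni i}(\delta_c/q_c)(\eta_i-\eta_c)$. By Cauchy–Schwarz again, the last term of (12) is at least $2(p_i'/p_i)^2/\kappa_{ii}$. Using (5),
$$r_i''\ge2\Big(\frac{p_i'}{p_i}\Big)^2r_i\Big(1+\frac1{f_i}\Big)=\frac{2q_i(p_i')^2}{\lambda_if_i}.$$

**The identity.** Since $\boldsymbol\theta'$ is the $j$th unit vector, the chain rule gives
$$\sum_ir_i''=\frac{\partial^2R}{\partial\theta_j^2}+\sum_i\mu_i\theta_i''.\tag{13}$$
For each node put $Z_d=v_d''+2\eta_du_d$. For $i\ne j$, (7) gives $r_i''=q_ip_i''-2q_i\eta_iu_i$. As $\theta_i=p_i+v_i$,
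$$q_i\theta_i''=r_i''+q_iZ_i .\tag{14}$$

If $d$ is a child of $c$, then $v_d-v_c=\lambda_c(\log q_d-\log q_c)$. Therefore
$$u_d-u_c=\lambda_c(\eta_d-\eta_c),\qquad v_d''-v_c''=-(u_d-u_c)(\eta_d+\eta_c).$$
It follows that
$$Z_d-Z_c=(\eta_d-\eta_c)(u_d+u_c)=\frac{u_d^2-u_c^2}{\lambda_c}.$$
The outside option has $Z_0=u_0=0$, so $Z_\top=u_\top^2$. Summing from the root down to $i$ gives
$$Z_i=\frac{u_i^2}{\lambda_i}-\sum_{c\ni i,\ c\ne\top}\delta_cu_c^2 .$$
Substitute this and (14) in (13), with $\mu_j=0$ and $\mu_i=(1-t_i)q_i$. The identity follows. ∎

## E Proof for Lemma 5

Fix $i\ne j$ and drop the index $i$ from $\lambda_i,q_i,x_i,f_i,t_i,u_i$ and $E_i$. By Lemmas 2 and 3,
$$0\le t\le1,\qquad f\le1+t,\qquad f^2\le2 .\tag{15}$$
Put
$$w=1-x,\qquad y=\lambda q,\qquad L=-r_i',\qquad B=1+t(1+f).$$
Then $0<y\le q\le x<2/3$ and $r_i=y/w$. Inequality (6) for seller $i$ gives $B\ge1+r_j$. It is therefore enough to prove $L>0$ and $E<2L^2/B$.

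**Step 1: the rival's loss.** By (3) and (7),
$$L=r_i\sum_{k\ne i}\kappa_{ik}q_ku_k>0 .$$
Since $\kappa_{ik}\ge1$ and $u_\top=\sum_kq_ku_k$, we have $L\ge(y/w)(u_\top-qu)$. Equivalently,
$$\lambda yu_\top\le\lambda wL+y^2u .\tag{16}$$

**Step 2: the rival's price response.** Let $\top=c_0,c_1,\dots,c_N$ be the ancestors of $i$, from the root down. Put
$$a_l=\lambda\delta_{c_l},\qquad h_l=\lambda q\,g_{c_l},\qquad I=\sum_{l\ge1}a_lu_{c_l}^2,\qquad J=\sum_{l\ge1}a_lh_l^2 .$$
Note that $a_0=\lambda$ and $h_0=y$. Insert $p_i'=-u$ in the first form of (10) and multiply by $w^2=\lambda^2/p_i^2$. This gives
$$(w^2+x)u=\sum_{l\ge0}a_lh_lu_{c_l}\le\lambda yu_\top+\sqrt{JI}.$$
Since $w^2+x=w+x^2$, combining this with (16) yields
$$Cu\le\lambda wL+\sqrt{JI},\qquad\text{where }C=w+x^2-y^2>0 .\tag{17}$$

**Step 3: a bound on $J$ that does not depend on the depth.** Let $\beta_{-1}=0$ and $\beta_l=a_0+\dots+a_l=\lambda/\lambda_{c_l}$. Thus $\beta_0=\lambda$ and $\beta_N=1$. Define a step function by $s(\beta)=s_{ic_l}$ on $(\beta_{l-1},\beta_l]$, and let $\xi(\beta)=\int_0^\beta s$. Then
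$$0\le s\le1,\qquad\xi(\lambda)=y,\qquad\xi(1)=x .$$
The definition of $g_c$ gives $h_l=\beta_ls_{ic_l}+\xi(\beta_{l-1})$, and so
$$a_lh_l=\beta_l\xi(\beta_l)-\beta_{l-1}\xi(\beta_{l-1})=\int_{\beta_{l-1}}^{\beta_l}(\xi+\beta s)\,d\beta .$$
Apply Cauchy–Schwarz on each interval, and use $(\xi+\beta s)^2=\frac d{d\beta}(\beta\xi^2)+\beta^2s^2$. We get
$$J\le\int_\lambda^1(\xi+\beta s)^2d\beta=x^2-\lambda y^2+\int_\lambda^1\beta^2s^2\,d\beta .$$

We have $s^2\le s\le1$ and $\int_\lambda^1s=x-y$. Since $\beta^2$ is increasing, the last integral is at most $\int_{1-x+y}^1\beta^2d\beta$. Also $(1-\lambda)y=\lambda(1-\lambda)q\le x/4$. Hence
$$J\le\bar J:=x^2-y^2+\frac{xy}4+\frac{1-(w+y)^3}3 .\tag{18}$$

**Step 4: an inequality in two variables.** We claim that for all $0<y\le x<2/3$,
$$\frac{yw^2}2+\min\Big\{1,\frac{w^2}{x^2}\Big\}\,\bar J<C^2 .\tag{19}$$

*Case A: $x\le1/2$.* Here $x/4\le1/8\le w^2/2$. Expanding (18),
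$$\frac{yw^2}2+\bar J=x+\frac{x^3}3-(1+w)y^2-\frac{y^3}3+y\Big(\frac x4-\frac{w^2}2\Big)\le\frac{13}{24}-(1+w)y^2 .$$
On the other hand, $w+x^2\ge3/4$ and $2(w+x^2)\le2w+x=1+w$. Therefore
$$C^2\ge\frac9{16}-(1+w)y^2 .$$
So (19) holds with a margin of at least $9/16-13/24=1/48$.

*Case B: $1/2<x<2/3$.* Write $y=zx$ with $0<z\le1$, and let $b=x(1-z)$. After division by $w^2$, inequality (19) becomes
$$\frac{zx}2+1-z^2+\frac z4+\frac{1-z}x\Big(1-b+\frac{b^2}3\Big)<\Big(1+(1-z^2)\frac{x^2}{1-x}\Big)^2 .$$
Fix $z$. At $x=1/2$, this holds with a margin of at least $4/48=1/12$, by Case A. As $x$ increases, the right side does not decrease and the last term on the left does not increase. The term $zx/2$ increases by less than $1/12$. This proves (19).

**Step 5: conclusion.** Put $\alpha=1-t-2t/f$. By (7), (9) and the second inequality in (8),
$$E\le\frac q\lambda\big(\alpha u^2-(1-t)I\big).\tag{20}$$
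If $\alpha\le0$, then $E\le0$ and we are done. Assume $\alpha>0$, so that $t<1$. Applying Cauchy–Schwarz to (17), with $y=\lambda q$, gives $C^2u^2\le PY$, where
$$P=\frac{yw^2B}2+\frac J{1-t},\qquad Y=\frac{2\lambda L^2}{qB}+(1-t)I>0 .$$

We bound $\alpha P$ using (15). First, $f^2\le2$ gives $\alpha\le1-t(1+f)$, so $\alpha B\le1$. Second, $\alpha/(1-t)\le1-2t/f\le1$. If $f>1$, then $t\ge f-1$ improves this to
$$\frac\alpha{1-t}\le\frac{2-f}f\le\frac1{f^2}=\frac{w^2}{x^2}.$$
In all cases, $\alpha/(1-t)\le\min\{1,w^2/x^2\}$. By (18) and (19), $\alpha P<C^2$.

It follows that $\alpha u^2\le\alpha PY/C^2<Y$. Substituting in (20) gives $E<2L^2/B$. ∎

## F Proof for Lemma 7

Let the nest be $c$, with parameter $\lambda$ and share $Q$. All sums run over its displayed sellers. In a two-level tree, $x_i=s_{ic}(1-\lambda+\lambda Q)$. Hence
$$X:=\sum_ix_i=1-\lambda+\lambda Q,\qquad s_{ic}=x_i/X .$$
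Put $\tau=\log X-v_c/\lambda$. By (1) and (5), the first-order conditions and the relation $v_c=\log Q-\ell$ become
$$\log x_i+\frac1{1-x_i}=\frac{\theta_i}\lambda+\tau,\qquad\ell=\log Q+\lambda(\tau-\log X).$$
The first equation determines $x_i\in(0,1)$ as a strictly increasing function of $\tau$, with
$$\frac{dx_i}{d\tau}=\frac{x_i(1-x_i)^2}{D_i},\qquad D_i=(1-x_i)^2+x_i\in[\tfrac34,1].$$
The relevant values of $\tau$ form the interval on which $1-\lambda<X<1$. The revenue of the nest is
$$\rho=\frac{\lambda Q}XF=\Big(1-\frac{1-\lambda}X\Big)F,\qquad F=\sum_i\frac{x_i}{1-x_i}.$$
Thus $Q$ and $\rho$ are strictly increasing in $\tau$.

Let $\omega=d\log X/d\tau=\sum_is_{ic}(1-x_i)^2/D_i\in(0,1]$. Since $Q\le X$, we have $d\log Q/d\tau=\omega X/(\lambda Q)\ge\omega/\lambda$. Therefore
$$\frac{d\ell}{d\tau}=\frac{d\log Q}{d\tau}+\lambda(1-\omega)\ge\max\Big\{\frac\omega\lambda,\lambda\Big\}\ge\sqrt\omega>0 .$$
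At the lower end of the interval, $\ell\to-\infty$. Indeed, if $\lambda<1$ then $Q\to0$ while $\tau$ and $\log X$ have finite limits, and if $\lambda=1$ then $\ell=\tau\to-\infty$. So $Q$ and $\rho$ are strictly increasing functions of $\ell$ on an interval that is unbounded below.

Finally, $dF/d\tau=\sum_ix_i/D_i\le4X/3$. Comparing the harmonic, arithmetic and quadratic means of the numbers $1-x_i$, with weights $s_{ic}$, gives
$$\frac XF\le\sum_is_{ic}(1-x_i)\le\sqrt\omega .$$
Hence
$$\frac{d\log\rho}{d\tau}\le\frac{d\log Q}{d\tau}+\frac43\sqrt\omega\le\frac73\,\frac{d\ell}{d\tau},$$
which proves $d\log\rho/d\ell\le3$. ∎
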